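# Non-negative Sparse Recovery with Vandermonde Matrices at Linear Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a Vandermonde matrix, residual minimization recovers every non-negative $S$-sparse vector of length $N$ from $2S+1$ measurements. For low-pass nodes, however, noise is amplified by a factor $N^{\Theta(S)}$. The known volume bounds leave open whether better nodes and a constant factor of oversampling could make the amplification polynomial in $N$. It is shown that they cannot. Over all choices of $\mathcal O(S)$ complex nodes, all row operations and all noise norms, the best amplification is $N^{\Theta(S)}$ for large $N$. It is at least $N^{S/\operatorname{polylog}S}$ already when $N$ is quasi-polynomial in $S$. The main tool is an inverse theorem for arbitrary matrices: a signed kernel condition at linear sampling rate forces many columns to be correlated.

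## 1 Introduction

A non-negative $S$-sparse vector $x\in\mathbb R^N$ can be estimated from $y=Ax+e$ by minimizing $\|Az-y\|$ over all $z\ge0$. This decoder is called the non-negative least residual. Zarucha and Jung [1] proved that it recovers all such vectors if and only if $A$ has the signed kernel condition. Its worst-case noise amplification then lies between $1/\tau(A)$ and $2/\tau(A)$, where $\tau(A)$ is the robustness constant.

Several constructions with $\mathcal O(S)$ rows are given in [1]. Up to row operations, each is a Vandermonde matrix $(z_j^{n-1})_{j,n}$. Poor robustness in simulations is reported there, and one explanation offered is a volume bound. For $M=KS$ rows, it limits the normalized robustness constant to about $(N/S)^{-1/(4K)}$. The need for better constants comes up again in activity detection [2].

The nodes $z_j$ in [1] lie in a narrow sector, because the proofs use Descartes' rule of signs. This suggests a question: how robust can recovery be if the $\mathcal O(S)$ nodes are chosen freely?

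For low-pass nodes the answer is $N^{-\Theta(S)}$, which is the rate of super-resolution [3, 4]; see also [5]. That obstruction relies on the band limit. Random frequencies behave far better once $S(\ln N)^C$ of them are taken [7, 8]. For unstructured matrices, [6] obtains inverse polynomial margins in dimension $\Theta(S^2)$, and its impossibility result is again a volume bound. Table 1 shows the missing case.

*Table 1: Normalized robustness constants of Vandermonde matrices for large $N$*

| number of nodes | low-pass nodes | best nodes |
|---|---|---|
| $M\in\mathcal O(S)$ | $N^{-\Theta(S)}$ [3, 4] | ? |
| $M\approx S(\ln N)^C$ | $N^{-\Theta(S)}$ [3, 4] | at least $cS^{-1/2}$ [7, 8] |

This work shows that the missing entry is $N^{-\Theta(S)}$. For bounded $K$, the exponent of the volume bound is therefore too small by a factor of order $S$ on the whole class of Vandermonde matrices. The class includes Hermitian and outer products of Vandermonde matrices, and all row selections of the discrete Fourier transform. A non-asymptotic version is also proven: with $\Lambda=K\ln M$, the normalized robustness constant is at most $N^{-cS/\Lambda^{10}}$ whenever $\ln N\ge C\Lambda^{11}$.

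The proof restricts the columns to an arithmetic progression on which some nodes are almost constant and the others are equidistributed. The equidistributed nodes turn out to be almost useless for the signed kernel condition, and the remaining ones act as a low-pass filter. The non-asymptotic version rests on an inverse theorem for arbitrary matrices. It also implies that every sufficiently incoherent tight frame needs $M\ge cS\ln N/\ln M$ rows for non-negative recovery. Bounds of this kind were known for Gaussian matrices [9] and for $\ell_1$-recovery of signed vectors [10].

## Notation

Let $[N]=\{1,\dots,N\}$, $\mathbb T=\mathbb R/\mathbb Z$ and $\chi(\theta)=\exp(2\pi i\theta)$. The distance from $\theta$ to $0$ in $\mathbb T$ is $\|\theta\|_{\mathbb T}$. The *phase* of $z\neq0$ is the $\theta\in\mathbb T$ with $z=|z|\chi(\theta)$.

A vector $v\in\mathbb C^N$ is identified with the polynomial $\sum_n v_nz^{n-1}$. For a Laurent polynomial, $\|\cdot\|_1$ is the $\ell_1$-norm of its coefficients, which is submultiplicative. Euclidean and operator norms are written $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\mathbb B$ is the Euclidean unit ball. The letters $C,c$ denote positive absolute constants that may change between occurrences.

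## 2 Robustness and Vandermonde Matrices

The following constants are those of [1], with the error measured in $\ell_1$.

**Definition 2.1.** Let $A\ne0$ be a real or complex matrix with $N$ columns, and let $\|\cdot\|_R$ be a norm on its target space. Set
$$\tau(A)=\min_v\frac{\|Av\|_R}{\|v\|_1},\qquad \kappa(A)=\max_{n\in[N]}\|Ae_n\|_R,$$
where $v$ ranges over the non-zero real vectors with at most $S$ negative entries. The matrix has the *signed kernel condition* of order $S$ if no such $v$ lies in its kernel.

**Definition 2.2.** The matrix $A$ is of *Vandermonde type* with nodes $z_1,\dots,z_M\in\mathbb C\setminus\{0\}$ if $Av=0$ whenever $v\in\mathbb C^N$ is divisible by $\prod_j(z-z_j)$. Repeated nodes are allowed. The *Vandermonde complexity constant* $\tau_V(S,M,N)$ is the supremum of $\tau(A)/\kappa(A)$ over all such matrices and all norms $\|\cdot\|_R$.

Every matrix whose rows are linear combinations of the sequences $(z_j^{n-1})_n$ is of this type. Such a matrix has rank at most $M$. Hence the volume bound [1, Theorem 5.2] gives, for $N>4S$ and $K=M/S$,
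$$\tau_V(S,M,N)\le 2\left(\left(\tfrac{N}{4S}\right)^{1/(4K)}-1\right)^{-1}.\tag{1}$$

The signed kernel condition will be used through its standard dual form.

**Lemma 2.3 (Certificates).** Let a real matrix with columns $b_1,\dots,b_N$ have the signed kernel condition of order $S<N$. For every $T\subset[N]$ with $\#T\le S$ there is an $f$ with $\langle f,b_n\rangle=0$ for $n\in T$ and $\langle f,b_n\rangle>0$ for $n\notin T$.

*Proof.* By assumption, the convex hull of the columns outside $T$ does not meet the span of the columns in $T$. Separate these two sets strictly. ∎

Let $h$ be a monic real polynomial of degree $m$ with $h(0)\neq0$. A *witness of length $L$* for $h$ is a non-zero real multiple of $h$ with degree less than $L$ and at most $S$ negative coefficients.

Let $U$ be the shift $(Uf)(n)=f(n+1)$, and let $\mathcal F_h$ be the space of real sequences on $\mathbb Z$ with $h(U)f=0$. The values $f(1),\dots,f(m)$ are arbitrary and determine $f$. Thus $v\in\mathbb R^L$ annihilates $\mathcal F_h$ on $[L]$ exactly when $h$ divides $v$. If there is no witness of length $L$, a basis of $\mathcal F_h$ restricted to $[L]$ therefore forms the rows of a matrix with the signed kernel condition.

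The next lemma turns a short witness into a bound for the robustness constant. A node is called *undamped* if $\big|\ln|z_j|\big|<N^{-3/4}$, and *damped* otherwise.

**Lemma 2.4 (Slow Nodes Destroy Robustness).** Let $N\ge C$, and let $A$ be of Vandermonde type with nodes $z_1,\dots,z_M$ and phases $\theta_j$. Partition the indices of the undamped nodes into $J_0$ and $J_1$. Let $s,q,L,\ell$ be positive integers with $s\le M$, $q\le\sqrt N$ and $\max\{9,M,L\}\le\ell\le N^{1/16}$. Assume the following:

1. $\|q\theta_j\|_{\mathbb T}\le\ell^{-4}$ for all $j\in J_0$.
2. There is a witness of length $L$ for
$$h(z)=(z-1)^s\prod_{j\in J_1}(z-z_j^q)(z-\bar z_j^{\,q}).\tag{2}$$

Then $\tau(A)/\kappa(A)\le3^M(2L/\ell)^s$.

*Proof.* Let $p$ be the witness, and set
$$v(z)=p(z^q),\qquad \phi(w)=\Big(\frac1\ell\sum_{k=0}^{\ell-1}w^k\Big)^s.$$
The polynomial $\phi$ is a convex combination of powers $w^k$ with $k\le\ell^2$.

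For $j\in J_0$ one has $|z_j^q-1|\le2N^{-1/4}+2\pi\ell^{-4}\le\ell^{-3}$. Hence $|\phi(z_j^q)-1|\le \mathrm e^{1/\ell}-1\le\frac12$. Set $m_j=0$ for these nodes.

Now let $z_j$ be damped and $w=z_j^q$. If $|w|<1$, then $|\phi(w)|^{1/s}\ge(1-|w|)/(2\ell)\ge1/N$. If $|w|>1$, the same bound follows from $|\phi(w)|\ge|\phi(1/w)|$. Set $m_j=\pm\lceil N^{7/8}\rceil$, with the sign of $\ln|z_j|$. Then $|z_j^{m_j}|\ge\exp(N^{1/8})\ge N^s$.

For every $j\notin J_1$, the number $c_j=\big(z_j^{m_j}\phi(z_j^q)\big)^{-1}$ thus satisfies $|c_j|\le2$. Define a Laurent polynomial $u$ by
$$v-u=v\prod_{j\in[M]\setminus J_1}\big(1-c_jz^{m_j}\phi(z^q)\big).$$
The $j$-th factor vanishes at $z_j$, and $v$ is divisible by $\prod_{j\in J_1}(z-z_j)$. So $v-u$ is divisible by $\prod_{j=1}^M(z-z_j)$.

Expanding the product gives $u=v\,\phi(z^q)\,R$ with $\|R\|_1\le3^M$. Write $p=(1-w)^sp_1$. Division by $1-w$ is partial summation, so $\|p_1\|_1\le L^s\|p\|_1$. Since $(1-w)^s\phi(w)=\ell^{-s}(1-w^\ell)^s$, it follows that
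$$\|u\|_1\le3^M(2L/\ell)^s\|v\|_1.$$

All exponents in $u$ and $v$ have modulus at most $qL+M(\lceil N^{7/8}\rceil+q\ell^2)\le4N^{15/16}$. After multiplication by $z^{\lfloor N/2\rfloor}$, both are vectors of length $N$ with $Av=Au$. If $A$ is real, replace $u$ by its real part. Then $\|Av\|_R\le\kappa(A)\|u\|_1$, and $v$ has at most $S$ negative entries. ∎

## 3 The Signed Kernel Condition and Coherence

No Vandermonde structure is assumed in this section. A dimension count of Perles shows that an $S$-neighborly manifold in $\mathbb R^{KS}$ has dimension $\mathcal O(K)$, see [11]. The following theorem is a quantitative relative of this fact for finite sets. Its third step quantifies the classical principle that large normal cones are rare [12].

**Theorem 3.1 (Many Columns Lie in a Cap).** Let $M\ge\max\{m,S,4\}$, $K=M/S$ and $N>S$. Let $B\in\mathbb R^{m\times N}$ have the signed kernel condition of order $S$ and columns with $\|b_n\|\le1$. Let $\nu$ be a probability measure on $[N]$ such that, for some $\sigma\ge M^{-2}$,
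$$\mathbb E_\nu\langle f,b_n\rangle^2\ge\sigma\|f\|^2\quad\text{for all }f\in\mathbb R^m.$$
Then there is a unit vector $g$ with
$$\nu\left\{n:\langle g,b_n\rangle\ge\tfrac14\sqrt{\sigma S}\right\}\ge M^{-72K}.$$

*Proof.* Set $\eta=M^{-21}$ and $\beta=\eta^{2K}$.

*Step 1: a body of approximate certificates.* For $T\subset[N]$ let
$$\mathcal P_T=\{f\in\mathbb B:\ \langle f,b_n\rangle\ge-\eta\text{ for all }n,\ \ \langle f,b_n\rangle\le\eta\text{ for }n\in T\}.$$
Start with $T=\emptyset$, and add an index whenever this reduces the volume to less than $\beta$ times its previous value. Since $\eta\mathbb B\subset\mathcal P_T\subset\mathbb B$, one always has $\eta^M\le\beta^{\#T}$. The process therefore stops with $\#T\le S/2$. For $\mathcal P=\mathcal P_T$ it follows that
$$\operatorname{vol}\{f\in\mathcal P:\langle f,b_n\rangle\le\eta\}\ge\beta\operatorname{vol}\mathcal P\quad\text{for all }n.\tag{3}$$

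*Step 2: the body has many long directions.* By John's theorem there are $f_0$ and a positive definite $E$ with $f_0+E\mathbb B\subset\mathcal P\subset f_0+ME\mathbb B$. As $0\in\mathcal P$, also $\mathcal P\subset2ME\mathbb B$. Let $W$ be the span of the eigenvectors of $E$ with eigenvalue at least $M^{-4}$, and let $\Pi$ be the orthogonal projection onto $W$. Then $\|f-\Pi f\|\le2M^{-3}$ on $\mathcal P$.

Suppose that $r=\dim W\le S/2$. Choose a basis $\Pi b_{n_1},\dots,\Pi b_{n_r}$ of $W$ with maximal volume. By Cramer's rule, every $\Pi b_n$ has coefficients of modulus at most $1$ in this basis.

A unit certificate $f$ for $T\cup\{n_1,\dots,n_r\}$ from Lemma 2.3 lies in $\mathcal P$. It satisfies $|\langle f,\Pi b_{n_i}\rangle|=|\langle f-\Pi f,b_{n_i}\rangle|\le2M^{-3}$. Hence
$$|\langle f,b_n\rangle|\le2(r+1)M^{-3}<\sqrt\sigma\quad\text{for all }n,$$
which is a contradiction.

Thus $\dim W>S/2$ and $\mathbb E_\nu\|\Pi b_n\|^2\ge\sigma S/2$. The set $X=\{n:\|\Pi b_n\|^2\ge\sigma S/4\}$ therefore has $\nu(X)\ge\sigma S/4$. Let $\nu'$ be $\nu$ conditioned on $X$.

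*Step 3: a measure with small covariance.* Consider the convex function
$$\psi(f)=\eta\ln\mathbb E_{\nu'}\exp(-\langle f,b_n\rangle/\eta).$$
Let $\mu_f$ be the probability measure proportional to $\exp(-\langle f,b_n\rangle/\eta)\,\nu'(n)$, and let $\Sigma_f$ be the covariance of $b_n$ under $\mu_f$. Then $\|\nabla\psi\|\le1$ and $\nabla^2\psi(f)=\Sigma_f/\eta$.

The map $\Phi(f)=f+M^{-5}\Pi\nabla\psi(f)$ is injective. Indeed, $\Phi(f)=\Phi(f')$ implies $f-f'\in W$, and convexity then gives $0=\langle\Phi(f)-\Phi(f'),f-f'\rangle\ge\|f-f'\|^2$. Moreover,
$$\Phi(\mathcal P)\subset\mathcal P+M^{-1}E\mathbb B\subset\mathcal P+M^{-1}(\mathcal P-f_0),$$
and the last set has volume at most $\mathrm e\operatorname{vol}\mathcal P$. So the Jacobian $\det(I+M^{16}\Pi\Sigma_f\Pi)$ has mean at most $\mathrm e$ over $\mathcal P$.

By (3), the inequality $\nu'\{n:\langle f,b_n\rangle\le\eta\}\ge\beta/2$ holds on a fraction at least $\beta/2$ of $\mathcal P$. One such $f$ has Jacobian at most $2\mathrm e/\beta$. Since $\langle f,b_n\rangle\ge-\eta$ for all $n$, this $f$ satisfies
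$$\det(I+M^{16}\Pi\Sigma_f\Pi)\le2\mathrm e/\beta,\qquad\mu_f\le(2\mathrm e^2/\beta)\,\nu'.\tag{4}$$

*Step 4: a small cluster.* Let $d$ eigenvalues of $\Pi\Sigma_f\Pi$ exceed $M^{-8}$. By (4), $M^{8d}\le2\mathrm eM^{42K}$, so $d\le6K$. Under $\mu_f$, the mean squared distance of $\Pi b_n$ from a suitable $d$-dimensional affine subspace is at most $M^{-7}$. With probability at least $\frac12$, this distance is at most $M^{-3}$.

A $d$-dimensional unit ball is covered by $(3M^3)^d\le M^{24K}$ balls of radius $M^{-3}$. Hence there is a $Y\subset X$ with $\mu_f(Y)\ge\frac12M^{-24K}$ and
$$\|\Pi b_n-\Pi b_{n'}\|\le4M^{-3}\le\tfrac14\sqrt{\sigma S}\quad\text{for }n,n'\in Y.$$
Take $g=\Pi b_{n'}/\|\Pi b_{n'}\|$ for some $n'\in Y$. Then $\langle g,b_n\rangle\ge\frac14\sqrt{\sigma S}$ on $Y$, and (4) gives
$$\nu(Y)\ge\frac{\sigma S}{4}\cdot\frac{\beta}{2\mathrm e^2}\cdot\frac{M^{-24K}}2\ge M^{-72K}.\qquad∎$$

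**Corollary 3.2 (Tight Frames).** Let $M\ge\max\{S,4\}$ and $N\ge M^{76M/S}$. Let the columns of $B\in\mathbb R^{M\times N}$ form a unit norm tight frame. If $B$ has the signed kernel condition of order $S$, then two distinct columns have inner product at least $S/(32M)$.

*Proof.* Apply Theorem 3.1 with uniform $\nu$ and $\sigma=1/M$. It gives a set $Y$ of at least $M^4$ columns whose mean has squared norm at least $S/(16M)$. The diagonal terms contribute $1/\#Y\le S/(32M)$ to this squared norm. ∎

At the minimal sampling rate, this already gives an exponential bound for Fourier matrices of polynomial length.

**Corollary 3.3 (Fourier Matrices with $M=2S+1$).** Let $S\ge2$, $M=2S+1$, and let $N\ge M^{190}$ be prime. Let $\Omega=-\Omega\subset\mathbb Z/N\mathbb Z$ have $M$ elements, and let $A=M^{-1/2}(\chi(\omega n/N))_{\omega\in\Omega,\,n}$. For the Euclidean norm, $\kappa(A)=1$ and $\tau(A)\le2\exp(-S/8000)$.

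*Proof.* Assume $\tau(A)>0$. The Gram matrix of $A$ is that of a real unit norm tight frame. Corollary 3.2 gives a $q\neq0$ such that the numbers $w_\omega=\chi(q\omega/N)$ satisfy $\sum_\omega w_\omega\ge M/80$.

Let $A'$ consist of the columns $0,q,\dots,2Sq$ modulo $N$, and let $\varrho=1-1/M$. Use the Vandermonde determinant and the inequality $|1-\varrho w|^2\ge\varrho|1-w|^2$ for $|w|=1$. This gives
$$\ln|\det A'|^2\le\frac M2+\sum_{\omega,\omega'}\ln|1-\varrho w_\omega\bar w_{\omega'}|=\frac M2-\sum_{k\ge1}\frac{\varrho^k}k\Big|\sum_\omega w_\omega^k\Big|^2\le\frac M2-\frac{M^2}{8000}.$$
Here the diagonal terms account for the normalization of $A$.

The smallest singular value of $A'$ is at most $|\det A'|^{1/M}$ and is attained at a real vector. Up to sign, this vector has at most $S$ negative entries. Finally, $\|v\|_1\ge\|v\|$. ∎

## 4 The Vandermonde Case

Lemma 2.4 needs a short witness. Two sufficient conditions for one are given here. The first is quantitative and loses a logarithm, while the second is qualitative and avoids this loss.

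### 4.1 Equidistributed Nodes

Nodes may be arbitrarily close to each other, so Theorem 3.1 has to be applied in an orthonormal basis of $\mathcal F_h$. The sliding window in Step 2 below extends the proof of the pointwise inequality for exponential sums in [13]. The weight $1/d(n)$ is familiar from leverage score sampling [14].

**Proposition 4.1 (Small Power Sums Give a Witness).** Let $M\ge\max\{S,4\}$, and let $H\ge M^{80M/S}$ be an integer. Let $h$ be a monic real polynomial with roots $w_1,\dots,w_m$ and phases $\vartheta_j$, where $1\le m\le M$. Assume the following:

1. $\big|\ln|w_j|\big|\le H^{-12}$ for all $j$.
2. $\big|\sum_j\chi(n\vartheta_j)\big|\le\gamma$ for all $n\in[H]$, where $1\le\gamma\le10^{-5}S/\ln H$.

Then $h$ has a witness of length $2H^{12}$.

*Proof.* For $L\ge m$, equip $\mathcal F_h$ with the norm $\|f\|_{[L]}^2=\sum_{n=1}^Lf(n)^2$. Let $a_n\in\mathcal F_h$ represent evaluation at $n$, so that $\sum_{n\in[L]}a_na_n^T=I$.

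*Step 1: the shift is almost unitary.* The claim is that for every integer $D\in[H^3,H^{12}]$ there is an $L\in[D,2D)$ for which
$$\|U-V\|_F,\ \ \|a_1\|,\ \ \|a_{L+1}\|\ \le\ D^{-1/3}\tag{5}$$
holds in the norm $\|\cdot\|_{[L]}$. Here $V$ is a unitary operator on the complexification, with eigenvalues $\chi(\vartheta_j)$.

For $n\le2D$, the divided difference of $z^{n-1}$ at $k+1$ roots is a sum of $\binom{n-1}k$ monomials of modulus at most $\mathrm e^2$. By Newton's interpolation formula, the remainder of $z^{n-1}$ modulo $h$ has $\ell_1$-norm at most $\mathrm e^2\sum_{k<m}(6D)^k\le D^{2m}$. Hence $\|f\|^2_{[2D]}\le D^{6m}\|f\|^2_{[D]}$.

Passing from $L$ to $L+1$ multiplies the determinant of the quadratic form by $1+\|a_{L+1}\|^2$. The product of these $D$ factors is at most $D^{6m^2}$. So some $L\in[D,2D)$ has $\|a_{L+1}\|^2\le12M^2\ln(D)/D$.

For this $L$ one has $\|U\|_F^2=m-\|a_1\|^2+\|a_{L+1}\|^2$. Bring $U$ into Schur triangular form, and let $V=\operatorname{diag}(\chi(\vartheta_j))$ in the same basis. Then
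$$\|U-V\|_F^2+\|a_1\|^2=\|a_{L+1}\|^2+2\sum_j(1-|w_j|)\le\frac{14M^2\ln D}{D}\le D^{-2/3}.$$
This proves (5).

From now on, fix the $L$ belonging to $D=H^{12}$. Set $d(n)=\min\{n,L+1-n\}$ and $X=\{n\in[L]:d(n)>H^4\}$. By (5), $\|U^k\|\le4$ for $|k|\le H^4$. Thus $\|a_n\|\le4H^{-4}$ for the $2H^4$ indices in $[L]\setminus X$, and
$$\sum_{n\in X}a_na_n^T\succeq\tfrac12I.\tag{6}$$

*Step 2: a pointwise bound.* Let $n\in X$. Apply Step 1 with $D=\lfloor d(n)/4\rfloor$ to get a length $L'\in[d(n)/5,d(n)/2]$. Primes will refer to this length.

Let $r$ be a real polynomial. For $k\in[L']$ one has $\|U^{n-k}f\|_{[L']}\le\|f\|_{[L]}$. Therefore
$$|(r(U)f)(n)|\le\|r(U)^Ta_k'\|_{[L']}\,\|f\|_{[L]},$$
with the transpose taken for the length $L'$. Squaring and averaging over $k$ gives
$$|(r(U)f)(n)|\le\sqrt{5/d(n)}\ \|r(U)\|_F'\,\|f\|_{[L]}.\tag{7}$$
For $r=1$ this shows $\|a_n\|^2\le5M/d(n)$.

By (5), $\|U^k-V'^k\|_F'\le(1+1/H)^k-1\le2$ for $0\le k\le H$. If $\deg r\le H$ and $\|r\|_1=1$, it follows that
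$$\|r(U)\|_F'\le\Big(\sum_j|r(\chi(\vartheta_j))|^2\Big)^{1/2}+2.\tag{8}$$

*Step 3: the contradiction.* Suppose that there is no witness. For $n\in X$ set
$$b_n=\sqrt{\frac{d(n)}{5M}}\,a_n,\qquad\nu(n)=\frac1{Zd(n)},\qquad Z=\sum_{n\in X}\frac1{d(n)}\le16\ln H.$$
These columns have norm at most $1$ and inherit the signed kernel condition. By (6), Theorem 3.1 applies with $\sigma=1/(10MZ)$. The requirement $\sigma\ge M^{-2}$ holds because $160\ln H\le S\le M$.

This gives a $g\in\mathcal F_h$ with $\|g\|_{[L]}=1$ and a set $Y\subset X$ with $\nu(Y)\ge M^{-72M/S}$ such that
$$g(y)\ge\sqrt{S/(32Zd(y))}\quad\text{for }y\in Y.$$

Split $X$ into intervals with lengths between $H/2$ and $H$. On each of them $d$ varies by a factor of at most $2$. So one interval contains a subset $Y'\subset Y$ with $\#Y'\ge M^{-72M/S}H/4\ge M$. Let $n$ be its left endpoint, and let $r(z)=\frac1{\#Y'}\sum_{y\in Y'}z^{y-n}$. The second assumption gives
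$$\sum_j|r(\chi(\vartheta_j))|^2\le\frac m{\#Y'}+\gamma\le2\gamma.$$
Now (7) and (8) yield
$$\sqrt{\frac S{64Zd(n)}}\le(r(U)g)(n)\le\sqrt{\frac5{d(n)}}\,\big(\sqrt{2\gamma}+2\big).$$
Hence $S\le3840Z\gamma<10^5\gamma\ln H$, which is a contradiction. ∎

Dirichlet's theorem makes $M$ phases smaller than $\delta$ with a multiplier of size about $\delta^{-M}$. A much smaller multiplier suffices if some phases may be equidistributed instead. The proof combines Bourgain's regular Bohr sets [15] with the dissociated sets of Chang's lemma [16], in the local form due to Sanders [17].

**Lemma 4.2 (Small or Equidistributed).** Let $(\theta_j)_{j\in J}$ be at most $M$ elements of $\mathbb T$. Let $H\in\mathbb N$ and $2\le1/\epsilon\le H\le1/\delta$. There are an integer $1\le q\le\delta^{-C\epsilon^{-4}\ln H}$ and a partition $J=J_0\cup J_1$ such that
$$\|q\theta_j\|_{\mathbb T}\le\delta\ \text{ for }j\in J_0,\qquad\Big|\sum_{j\in J_1}\chi(nq\theta_j)\Big|\le\epsilon M\ \text{ for }n\in[H].$$

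*Proof.* Set
$$d=\lceil16\epsilon^{-2}\ln(16H)\rceil,\quad G=\frac{2d}\epsilon+1,\quad k=\Big\lceil\frac{6G}\delta\Big\rceil,\quad P=\big(2(2dk)^{2/\epsilon+1}\big)^G.$$
For finite $\Gamma\subset\mathbb T$ let
$$B(\Gamma,\rho)=\{x\in\mathbb Z:|x|\le\rho P,\ \|x\xi\|_{\mathbb T}\le\rho\text{ for all }\xi\in\Gamma\}.$$
Cutting each of the $\#\Gamma+1$ coordinate ranges into four parts and taking differences shows $\#B(\Gamma,\rho)\le4^{\#\Gamma+1}\#B(\Gamma,\rho/2)$.

The construction proceeds in rounds. After $i$ rounds one has an integer $1\le Q\le H^i$, a set $\Gamma$ with $\#\Gamma\le id$, the radius $\rho=(2dk)^{-i}$, and a set $J_0$ with $\#J_0\ge i\epsilon M/2$, such that
$$\|xQ\theta_j\|_{\mathbb T}\le\delta\quad\text{for }j\in J_0,\ x\in B(\Gamma,\rho).\tag{9}$$
Initially $Q=1$ and $\Gamma=J_0=\emptyset$. Necessarily $i\le2/\epsilon$, so $\#\Gamma+1\le G$. Write $J_1=J\setminus J_0$.

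Let $\rho^+=\rho/(2dk)$. There are $k$ steps of size $\rho^+$ between $\rho/(2d)$ and $\rho/d$, and $4^{G/k}\le1+\delta/2$. So some $\rho'\in[\rho/(2d),\rho/d]$ satisfies
$$\#B(\Gamma,\rho'+\rho^+)\le(1+\delta/2)\,\#B',\qquad\text{where }B'=B(\Gamma,\rho').$$
Since $P\ge(2/\rho')^G$, the pigeonhole principle gives a non-zero element of $B'$. By symmetry, $\#B'\ge3$.

Call $\xi\in\mathbb T$ *resonant* if $|\mathbb E_{y\in B'}\chi(y\xi)|\ge\frac12$. For $x\in B(\Gamma,\rho^+)$, the sets $B'$ and $B'+x$ differ in at most $\delta\,\#B'$ elements. For resonant $\xi$ this gives $|1-\chi(x\xi)|\le2\delta$, and hence
$$\|x\xi\|_{\mathbb T}\le\delta/2.\tag{10}$$

Fix $n\in[H]$ and put $\xi_j=nQ\theta_j$. Call $I\subset J_1$ *dissociated* if no non-trivial combination of $(\xi_j)_{j\in I}$ with coefficients in $\{0,\pm1\}$ is resonant. Remove disjoint dissociated sets of size $d$ from $J_1$ for as long as possible, and let $R_n$ be the remainder.

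*Case 1: $\#R_n>\epsilon M/2$ for some $n$.* Let $I\subset R_n$ be a maximal dissociated set, so that $\#I<d$. Every $\xi_j$ with $j\in R_n$ is the sum of a resonant element and a $\{0,\pm1\}$-combination of $(\xi_l)_{l\in I}$.

Replace $Q,\Gamma,\rho,J_0$ by $nQ$, $\Gamma\cup\{\xi_l:l\in I\}$, $\rho^+$ and $J_0\cup R_n$. For the old indices, (9) persists because $n\rho^+\le\rho$. For the new ones, it follows from (10) and $d\rho^+\le\delta/2$. This completes a round.

*Case 2: $\#R_n\le\epsilon M/2$ for all $n$.* This case must eventually occur. Let $x$ be the sum of $d$ independent uniform elements of $B'$. Then $x\in B(\Gamma,\rho)$ and $\mathbb P(x=0)\le\frac13$. For non-resonant $\xi$, also $|\mathbb E\chi(x\xi)|\le2^{-d}$.

Let $I$ be one of the sets removed for $n$, let $|\zeta|=1$ and let $t\ge0$. Apply $\mathrm e^{ty}\le(1+y\tanh t)\cosh t$ for $|y|\le1$ to each factor, and expand the product. The non-trivial terms have non-resonant frequencies, and their coefficients have total modulus at most $2^d$. Therefore
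$$\mathbb E\exp\Big(t\operatorname{Re}\zeta\sum_{j\in I}\chi(x\xi_j)\Big)\le2(\cosh t)^d\le2\mathrm e^{dt^2/2}.$$

By convexity, the same bound holds for the average $F_n$ of these sums over the removed sets. If no set was removed, put $F_n=0$. Markov's inequality with $t=\epsilon/\sqrt8$ and the four values $\zeta^4=1$ gives
$$\mathbb P(|F_n|\ge\epsilon d/2)\le8\mathrm e^{-\epsilon^2d/16}\le\frac1{2H}.$$
So some $x\neq0$ has $|F_n|<\epsilon d/2$ for all $n\in[H]$. For each $n$, at most $M/d$ sets were removed, and they contribute at most $\epsilon M/2$ to the sum over $J_1$. Hence $q=Q|x|$ has both required properties.

Finally, $q\le H^{2/\epsilon}P$. Since $dk\le\delta^{-C}$ and $G\le C\epsilon^{-3}\ln H$, this is at most $\delta^{-C\epsilon^{-4}\ln H}$. ∎

### 4.2 Independent Nodes

For exactly independent phases, Theorem 3.1 can be replaced by a dimension count. The leading term argument below is in the spirit of the tropical bounds for secant varieties in [18].

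**Proposition 4.3 (Independent Phases Give a Witness).** Let $h_0$ be a monic real polynomial of degree $m\le M$ with all roots on the unit circle. Suppose that its phases, listed with multiplicity, split into at most $r\le M$ families. Each family is assumed to be a single element or linearly independent over $\mathbb Z$ in $\mathbb T$. If $S\ge r(3+\ln(M/r))$, then there is an $L$ such that every monic real polynomial of degree $m$ sufficiently close to $h_0$ has a witness of length $L$.

*Proof.* Raising all roots to a fixed positive power $b$ is continuous and preserves the assumptions. A witness $p(z)$ for the new polynomial gives the witness $p(z^b)$ for the old one. It can therefore be assumed that the phases $\vartheta_j$ generate a torsion-free group.

Let $\omega=(\omega_1,\dots,\omega_k)$ be a basis of this group, and write $\vartheta_j=\langle\alpha_j,\omega\rangle$ with $\alpha_j\in\mathbb Z^k$. Let $m_\alpha=\#\{j:\alpha_j=\alpha\}$, and note that $m_0\le r$. Consider the functions
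$$F(t,x)=\sum_\alpha P_\alpha(t)\chi(\langle\alpha,x\rangle),\qquad\deg P_\alpha<m_\alpha,\tag{11}$$
on $[0,1]\times\mathbb T^k$. For every $L$, the real functions of this form parametrize $\mathcal F_{h_0}$ through $f(n)=F(n/L,n\omega)$.

First, at most $S$ points are constructed such that no non-zero, non-negative function (11) vanishes at all of them. Let $\mathcal H\ne\{0\}$ be a complex space of functions (11) with $P_0=0$. Order the exponents lexicographically. Filtering $\mathcal H$ by leading exponents shows that at least $\dim\mathcal H$ indices $j$ are such that $\alpha_j$ is the leading exponent of an element of $\mathcal H$.

One family contains $u\ge\dim(\mathcal H)/r$ of these indices, and their exponents are linearly independent. Take $F_1,\dots,F_u\in\mathcal H$ with these leading exponents. In a suitable $u\times u$ minor of $(\nabla_xF_i)_i$, the leading coefficient is a non-zero constant times the product of the leading polynomials. So the gradients are independent at some point. Imposing $\nabla_xF=0$ there lowers $\dim\mathcal H$ by at least $\dim(\mathcal H)/r$.

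Start with the space of all functions (11) with $P_0=0$. After $\lceil r\ln(M/r)\rceil$ points the dimension is at most $r$, and after $r$ more it is zero. Add $m_0$ points with distinct values of $t$. At most $S$ points have been used. A non-negative $F$ vanishing at all of them has $\nabla_xF=0$ there. Hence $F=P_0(t)$, and then $F=0$.

Now suppose that the conclusion fails. By Kronecker's theorem, the points $(n/L,n\omega)$ with $n\in[L]$ become dense as $L\to\infty$. Choose sets $T_L\subset[L]$ of size at most $S$ whose images converge to the constructed points.

For each large $L$, polynomials without a witness of length $L$ accumulate at $h_0$. A limit of their normalized certificates for $T_L$ is a non-zero element of $\mathcal F_{h_0}$ that is non-negative on $[L]$ and zero on $T_L$. Write it in the form (11), normalize the coefficients, and let $L\to\infty$ along a subsequence. The limit is non-zero, non-negative and vanishes at all constructed points. This is a contradiction. ∎

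## 5 Bounds for the Complexity Constant

Throughout this section, $M\ge2S+1$ and $K=M/S$.

**Theorem 5.1 (Quasi-polynomial Length).** Let $\Lambda=K\ln M$. If $\ln N\ge C\Lambda^{11}$, then
$$\tau_V(S,M,N)\le N^{-cS/\Lambda^{10}}.$$

*Proof.* Let $H=\lceil(3M)^{240K}\rceil$, so that $\ln H\le C\Lambda$, and let $s=\lfloor10^{-5}S/(3\ln H)\rfloor$. If $s=0$, then $S\le C\Lambda$, and (1) gives $\tau_V\le N^{-1/(8K)}\le N^{-cS/\Lambda^2}$.

Now let $s\ge1$. Then $s\ge cS/\Lambda$, and $\epsilon=s/M$ satisfies $1/\epsilon\le C\Lambda^2$. Set $\ell=\lfloor N^{c_1/\Lambda^9}\rfloor$ with a small absolute constant $c_1\le1/16$. If the constant in the assumption is large enough, then
$$4H^{12}\le\ell^{1/4}\quad\text{and}\quad3^M\le\ell^{s/4}.$$

Let $A$ be of Vandermonde type with $M$ nodes. Apply Lemma 4.2 with $\delta=\ell^{-4}$ to the phases of the undamped nodes. It gives $J_0$, $J_1$ and $q$ with $\ln q\le C\Lambda^9\ln\ell$. For small $c_1$, this means $q\le\sqrt N$.

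The polynomial (2) has degree at most $3M$. Its roots satisfy $\big|\ln|w|\big|\le N^{-1/4}\le H^{-12}$. The sums in the second assumption of Proposition 4.1 are bounded by $s+2\epsilon M=3s$. That proposition, with $3M$ in place of $M$ and $\gamma=3s$, yields a witness of length $2H^{12}$. By Lemma 2.4,
$$\frac{\tau(A)}{\kappa(A)}\le3^M\Big(\frac{4H^{12}}\ell\Big)^s\le\ell^{-s/2}\le N^{-cS/\Lambda^{10}}.\qquad∎$$

For larger $N$, the logarithms can be removed.

**Theorem 5.2 (The Exponent is Linear in $S$).** There is an $N_0(S,M)$ such that for all $N\ge N_0(S,M)$
$$\tau_V(S,M,N)\le N^{-c(K)S},\qquad\text{where }c(K)=K^{-CK^2}.$$

*Proof.* Let $r=\lfloor S/(135K)\rfloor$. If $r=0$, the claim follows from (1). Otherwise set $d=\lceil M/r\rceil\le271K^2$.

Suppose that there is a sequence of counterexamples with $N\to\infty$. The nodes depend on $N$, and subsequences are taken whenever needed. In particular, the index set $J$ of the undamped nodes can be assumed constant. Implied constants may depend on the sequence.

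The proof maintains a number $a>0$, positive integers $q=q(N)\le N^{1/2-a}$ and a set $J_0\subset J$ with
$$\|q\theta_j\|_{\mathbb T}=\mathcal O(N^{-2a})\quad\text{for }j\in J_0.$$
Initially $a=\frac14$, $q=1$ and $J_0=\emptyset$.

By a diagonal argument, it can be assumed that for each $\alpha\in\mathbb Z^J$ the quantity $N^a\|q\sum_j\alpha_j\theta_j\|_{\mathbb T}$ is bounded or tends to infinity. Call $I\subset J$ *independent* if it tends to infinity for every non-zero $\alpha$ supported on $I$. Remove disjoint independent sets of size $d$ from $J_1=J\setminus J_0$ for as long as possible, and let $R$ be the remainder.

Suppose that $\#R>r$. Take a maximal independent $I\subset R$, so that $\#I<d$. There is a fixed integer $b\ge1$ such that each $bq\theta_j$ with $j\in R$ is a fixed integer combination of $(q\theta_i)_{i\in I}$, up to an error $\mathcal O(N^{-a})$. Dirichlet's theorem gives $1\le n\le N^{a/2}$ with
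$$\|nq\theta_i\|_{\mathbb T}=\mathcal O(N^{-a/(2d)})\quad\text{for }i\in I.$$
Replace $q,a,J_0$ by $bnq$, $a/(4d)$ and $J_0\cup R$, and start again. The maintained properties persist. This can happen at most $M/r\le d$ times, so the process ends with $\#R\le r$ and $a\ge\frac14(4d)^{-d}$.

Now $J_1$ consists of at most $r$ independent sets and at most $r$ further indices. Let $n$ be uniform in $[\lfloor N^a\rfloor]$, and take a weak limit of the distribution of $(nq\theta_j)_{j\in J_1}$. On each independent set, the non-trivial Fourier coefficients tend to zero by the geometric sum formula. So the limiting marginal on that set is the Haar measure.

The support of the limit therefore contains a point $\vartheta$ whose coordinates on each independent set are linearly independent over $\mathbb Z$. Choose $n=n(N)\le N^a$ with $nq\theta_j\to\vartheta_j$ for $j\in J_1$. Then $q'=nq\le\sqrt N$ satisfies
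$$z_j^{q'}\to\chi(\vartheta_j)\ \text{ for }j\in J_1,\qquad\|q'\theta_j\|_{\mathbb T}=\mathcal O(N^{-a})\ \text{ for }j\in J_0.$$

The polynomials (2), with $s=r$ and $q'$ in place of $q$, converge to some $h_0$ of degree at most $3M$. Its phases split into at most $5r$ families as in Proposition 4.1. Since $3+\ln x\le3\sqrt x$ for $x\ge1$,
$$5r\Big(3+\ln\frac{3M}{5r}\Big)\le3\sqrt{15Mr}\le S.$$
So there are witnesses of a fixed length $L$ for all large $N$. Lemma 2.4 with $\ell=\lfloor N^{a/5}\rfloor$ gives $\tau(A)/\kappa(A)=\mathcal O(N^{-ar/5})$. As $r\ge S/(270K)$, one has $ar/5\ge2K^{-CK^2}S$ for a suitable $C$. This contradicts the choice of the sequence. ∎

The linear exponent is attained, and oversampling does reduce its constant. For a single progression of nodes, the certificate in the next proof is the classical one used in [3, 4].

**Proposition 5.3 (Unions of Progressions).** For all $N$,
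$$\tau_V(S,M,N)\ge\tfrac13\,16^{-S}N^{-16S/K}.$$

*Proof.* Let $m=\lfloor(M-1)/(2S)\rfloor\ge K/4$. For uniform $\theta\in\mathbb T$ one has $\mathbb E|\sin\pi\theta|^{-1/2}\le2$. Hence there are $\theta_1,\dots,\theta_m$ with $\sum_{n=1}^{N-1}\prod_l|\sin\pi n\theta_l|^{-1/2}\le2^mN$. In particular,
$$\prod_l\sin^2(\pi n\theta_l)\ge16^{-m}N^{-4}\quad\text{for }0<|n|<N.$$
Let $A$ be the Vandermonde matrix with the at most $2Sm+1\le M$ nodes $\chi(k\theta_l)$, $|k|\le S$. For the $\ell_\infty$-norm, $\kappa(A)=1$.

Let $v$ have its negative entries on $T$, where $\#T\le S$, and set
$$f(n)=\frac1m\sum_{l=1}^m\prod_{x\in T}\sin^2\big(\pi(n-x)\theta_l\big).$$
This is a combination of the rows of $A$ whose coefficients have $\ell_1$-norm at most $1$. It vanishes on $T$. By the inequality of arithmetic and geometric means, it is at least $\gamma=(16N^{4/m})^{-S}$ elsewhere in $[N]$. So the positive part of $v$ satisfies $\gamma\|v_+\|_1\le\|Av\|_\infty$. Since $1$ is a node,
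$$\|v\|_1=2\|v_+\|_1-\sum_nv_n\le\frac3\gamma\|Av\|_\infty.\qquad∎$$

For bounded $K$ and large $N$, Theorem 5.2 and Proposition 5.3 give $\tau_V=N^{-\Theta(S)}$. This is the missing entry of Table 1.

**Remark 5.4 (Stability).** The upper bounds hold for every norm, so they also limit stability without noise. Let $A$ be real and of Vandermonde type. Use the norm $\min\{\|u\|_1:Au=y\}$ on its range, for which $\kappa(A)\le1$. There are then real $v,u$ with $Av=Au$, $\|v\|_1=1$ and $\|u\|_1\le\tau_V$, where $v$ has at most $S$ negative entries.

Let $x$ and $x'$ be the negative and positive parts of $v-u$. Then $x$ is within $\ell_1$-distance $\tau_V$ of a non-negative $S$-sparse vector. Yet $x'$ is a minimizer for the data $Ax$, and $\|x'-x\|_1\ge1-\tau_V$.

These bounds concern the non-negative least residual. Nothing is claimed about decoders that enforce sparsity explicitly. Two quantitative gaps remain. First, the dependence on the oversampling factor is not determined: the exponent divided by $S$ lies between $K^{-CK^2}$ and $16/K$. Second, the threshold $N_0$ in Theorem 5.2 comes from compactness, and Theorem 5.1 needs a quasi-polynomial length. In view of Corollary 3.3, it is natural to ask whether an exponent linear in $S$ already holds for $N\ge S^{C(K)}$.
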